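# GROUP INVARIANCE AND APPROXIMATE CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis showed that an invariant function on a normal decomposition system is convex whenever its restriction to the reduced space is convex. We prove a quantitative form of this theorem with constants independent of the system. In the unit ball of any invariant norm, the normal form of the midpoint of two points lies within $16/N$ of an average of $2N$ points from their reduced orbits, and this rate is optimal. Hence, if the restriction is $\varepsilon$-convex with oscillation at most $M\ge\varepsilon$ on the ball of radius two, then the function is $\varepsilon(8+\log_2(M/\varepsilon))$-convex on the unit ball, even though it may be far from every convex function. For Hermitian matrices we bound the error entry by entry. This gives a sharp version of von Neumann's theorem for monotone subadditive functions. It also gives Davis's convexity theorem on every ideal of compact operators, for real-valued functions bounded above on order intervals.

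**Key words.** approximate convexity, group invariance, normal decomposition system, spectral function, unitarily invariant norm, majorization, operator ideal

**AMS subject classifications.** Primary, 15A42, 26B25; Secondary, 39B62, 47B10, 52A27

## 1. Introduction.

How much of the correspondence between convex matrix functions and convex functions of eigenvalues survives when convexity holds only approximately? Must the correspondence deteriorate as the matrices grow? We show that for bounded functions it is stable in the interior of an invariant ball, uniformly in the dimension.

Our setting is that of Lewis [15]. A *normal decomposition system* consists of a finite-dimensional real inner product space $X$, a closed group $\mathcal G$ of orthogonal transformations, and a $\mathcal G$-invariant map $\gamma:X\to X$ satisfying
$$\gamma(x)\in\mathcal Gx,\qquad \langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle\qquad(x,w\in X).$$
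As in [15, Assumption 4.1], we fix a subspace $Y$ containing the range of $\gamma$, with stabilizer $\mathcal G_Y$, such that $(Y,\mathcal G_Y,\gamma)$ is also such a system. In the standard examples $Y$ consists of diagonal matrices, and $\gamma(x)$ lists the eigenvalues $\lambda(x)$ or the singular values $\sigma(x)$ in nonincreasing order.

Lewis's transfer theorem [15, Thm. 4.3] states that a $\mathcal G_Y$-invariant function $h$ is convex exactly when $h\circ\gamma$ is. Its geometric content is the inclusion
$$\gamma(x_1+\dots+x_m)\in\sum_{i=1}^m\operatorname{conv}\mathcal G_Y\gamma(x_i),\tag{1.1}$$
which follows from [15, Prop. 2.3 and Thm. 2.4]. For a convex function, the number of orbit points used in (1.1) is irrelevant. For an approximately convex function it matters, because every round of averaging adds an error.

A small example shows what (1.1) overlooks. Let $x$ and $w$ be rank-one projections on $\mathbf R^n$. Then (1.1) says only that $\lambda((x+w)/2)$ lies in the standard simplex. Approximating the centre of that simplex in the $\ell_1$ norm takes on the order of $n$ vertices. But $(x+w)/2$ has rank at most two, so two vertices suffice for its spectrum.

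Our main result, Theorem 4.1, finds a similar economy in every system. For every $N$ there are points $y_{ir}\in\mathcal G_Y\gamma(x_i)$ such that
$$p\Big(\gamma(x_1+\dots+x_m)-\sum_{i=1}^m\frac1N\sum_{r=1}^Ny_{ir}\Big)\le\frac{16}{N}\sum_{i=1}^mp(x_i)\tag{1.2}$$
for all $\mathcal G$-invariant norms $p$ simultaneously. Letting $N\to\infty$ recovers (1.1), and with it Lewis's theorem. Keeping $N$ finite gives the stability theorem stated in the abstract (Theorem 5.1).

The exact transfer theorem has been extended to Fan–Theobald–von Neumann systems [10], spectral decomposition systems [3], and submetries [17]. One might try to deduce stability from it by replacing $h$ with a nearby convex function, but the best general bound for that replacement grows with the dimension [7]; see Example 6.3. Dimension-free approximation by short averages is known for norms of nontrivial type, by Maurey's method [19], and for unitary orbits in the operator norm [18]. As we have just seen, it fails for general points of the right side of (1.1) in the trace norm.

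The closest predecessor is the work of Kalton and Sukochev [11], who showed that symmetric norms lift to operators even when they are not monotone under majorization. They dominate $(1-\delta)\sigma(x+w)$, for each $\delta>0$, by a finite convex combination of rearrangements of $\sigma(x)+\sigma(w)$. The idea of replacing majorization by finite averaging is theirs. Our estimate is two-sided, has the optimal rate for any number of summands, and holds in every normal decomposition system.

Sections 2 and 3 treat matrices by elementary means. Section 4 passes to general systems using theorems of Dadok and of Kapovich, Leeb, and Millson, and §5 proves stability. Examples and further consequences occupy §§6 and 7.

## 2. Rounding in sums of polytopes.

We write $[n]=\{1,\dots,n\}$ and denote the standard unit vectors by $e^k$. Moduli of vectors and inequalities between vectors are understood entrywise. We begin with a familiar form of the Shapley–Folkman lemma.

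LEMMA 2.1. *Let $P_1,\dots,P_q$ be polytopes in $\mathbf R^n$ and let $t\in\sum_jP_j$. Then $t=\sum_jz_j$, where $z_j$ lies in a face $F_j$ of $P_j$ and the sum of the subspaces $L_j=\operatorname{span}(F_j-F_j)$ is direct. In particular, all but at most $n$ of the $z_j$ are vertices.*

*Proof.* Take an extreme point of $\{(z_j)\in\prod_jP_j\mid\sum_jz_j=t\}$, and let $F_j$ be the face containing $z_j$ in its relative interior. A nontrivial relation $\sum_jd_j=0$ with $d_j\in L_j$ would allow us to move this point in both directions $\pm(d_j)$. □

When the edges are sparse, the remaining points can be rounded to vertices with a small error in each coordinate. The argument adapts the rounding method of Lenstra, Shmoys, and Tardos [14].

LEMMA 2.2 (rounding). *In Lemma 2.1, suppose that every edge of every $P_j$ is parallel to a vector with at most two nonzero entries. Suppose also that the $\ell$th coordinate varies by at most $\omega_\ell$ on each $P_j$. Then there are vertices $v_j$ of $P_j$ with*
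$$\Big|t-\sum_jv_j\Big|\le2\omega.$$
*If every edge is parallel to a vector $e^k-e^\ell$, the bound improves to $\omega$.*

*Proof.* Take $z_j$ and $F_j$ from Lemma 2.1. Among the coordinates that are nonconstant on $F_j$, join two whenever they form the support of an edge direction of $F_j$. Call the connected components the *blocks* of $F_j$. Every edge direction is supported in a single block.

We claim that, apart from its constant coordinates, $F_j$ is the product of its projections $F_C$ onto its blocks $C$. Consider a linear functional $y=\sum_Cy_C$, with $y_C$ supported in $C$. Along any edge, $y_C$ is either constant or changes exactly as $y$ does. Thus a vertex maximizing $y$ maximizes every $y_C$. The support function of $F_j$ is therefore that of the product, proving the claim. Moreover $\dim F_C\ge|C|-1$, since the edge directions associated with a spanning tree of $C$ are independent.

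Form the bipartite incidence graph between the coordinates and the blocks of all the faces, counting blocks of different faces separately. A coordinate in no block incurs no rounding error. For any other component, with coordinate set $V$ and blocks $C_1,\dots,C_b$, directness gives
$$\sum_{a=1}^b(|C_a|-1)\le\sum_{a=1}^b\dim F_{C_a}\le|V|.$$
The component has $\sum_a|C_a|$ edges and $|V|+b$ nodes, so it contains at most one cycle. If all edge directions have the form $e^k-e^\ell$, they lie in the hyperplane of vectors with sum zero. We may then replace $|V|$ by $|V|-1$ in the display, so the component is a tree.

For a tree, order the blocks so that each shares at most one coordinate with the union of its predecessors. Replace the corresponding part of $z_j$ by a vertex of $F_C$, one block at a time. If there is a shared coordinate $\ell$, choose a vertex that maximizes or minimizes that coordinate, so that the new error there is zero or opposite in sign to the accumulated error. The accumulated error stays in $[-\omega_\ell,\omega_\ell]$. The other coordinates of the block are being changed for the first time, so they satisfy the same bound.

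If there is a cycle, delete one of its incidences $(C,\ell)$, and apply the same procedure while ignoring the contribution of $C$ to coordinate $\ell$. Restoring that contribution costs at most $\omega_\ell$. Finally, the chosen vertices of the $F_C$ assemble into vertices of the $F_j$. □

Let $W$ be a finite reflection group on $\mathbf R^n$. Call $P$ a *$W$-polytope* if, for each closed chamber, a single point of the polytope $P$ maximizes all the functionals in that chamber. We need two standard properties.

First, the edges of a $W$-polytope are parallel to roots. Indeed, a functional in an open chamber has a unique maximizer, so the normal cone of an edge lies in a reflecting hyperplane.

Second, $t$ belongs to a sum of $W$-polytopes $P_i$ provided that
$$\langle y,t\rangle\le\sum_i\max_{v\in P_i}\langle y,v\rangle\tag{2.1}$$
for a set of vectors $y$ containing generators of every chamber. This is because both sides are linear on each chamber. For the permutation group we may use the indicator vectors of subsets of $[n]$, together with $(-1,\dots,-1)$. For the groups of types $B_n$ and $D_n$ we may use $\{0,\pm1\}^n$.

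## 3. Constrained rearrangements.

Applied directly to (1.1), Lemma 2.2 allows an error as large as the largest eigenvalue in every coordinate. We therefore replace the polytopes in (1.1) by smaller ones, in which large eigenvalues are confined to a few positions.

A *system of windows* is a chain of integer intervals
$$I:\quad[n]=I_1\supset I_2\supset\dots\supset I_n,\qquad|I_\ell|\ge n-\ell+1.$$
A permutation $\pi$ of $[n]$ is *admissible* if $\pi(\ell)\in I_\ell$ for every $\ell$. We think of $\pi$ as placing the *index* $\pi(\ell)$ in the *position* $\ell$. Admissible permutations exist, as we see by choosing $\pi(n),\pi(n-1),\dots$ in turn. For a nonincreasing vector $a\in\mathbf R^n$, define
$$P(a,I)=\operatorname{conv}\{(a_{\pi(1)},\dots,a_{\pi(n)})\mid\pi\text{ admissible}\}.$$
The next lemma is a greedy argument of the kind used by Edmonds [8].

LEMMA 3.1. *The set $P(a,I)$ is a $W$-polytope for the permutation group $W$.*

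*Proof.* Put $d(j)=\max\{\ell\mid j\in I_\ell\}$. Admissibility means that each index $j$ occupies a position at most $d(j)$. Since the windows are intervals, the minimum of $d$ over any interval is attained at an endpoint. We can therefore list the indices as $j_1,\dots,j_n$ so that $d(j_s)$ is nondecreasing and each $j_s$ is the least or the greatest of $j_s,\dots,j_n$.

A chamber amounts to a ranking of the positions by the entries of its vectors $y$. For $s=1,2,\dots$, consider the unoccupied positions not exceeding $d(j_s)$. Place $j_s$ in the highest ranked of these if it is the least remaining index, and in the lowest ranked otherwise.

Suppose an admissible permutation follows this rule for $j_1,\dots,j_{s-1}$, but puts $j_s$ in position $k$ instead of the prescribed position $\ell$. Position $\ell$ then holds some $j_{s'}$ with $s'>s$. Exchanging these two indices preserves admissibility, because $k\le d(j_s)\le d(j_{s'})$. It changes the value of any functional $y$ in the chamber by
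$$(y_\ell-y_k)(a_{j_s}-a_{j_{s'}})\ge0.$$
Repeating the exchange shows that the rule can be carried out and is optimal throughout the chamber. □

A *schedule* is a sequence of $n$ pairs $(i_\ell,s_\ell)\in[m]\times\{+,-\}$. It determines systems of windows $I^1,\dots,I^m$ as follows. In passing from step $\ell$ to step $\ell+1$, only the window of system $i_\ell$ changes. It loses its least element if $s_\ell=+$, and its greatest element if $s_\ell=-$.

The schedule also determines a permutation $\tau$. We let $\tau(\ell)$ be the least element of $[n]\setminus\{\tau(1),\dots,\tau(\ell-1)\}$ if $s_\ell=+$, and the greatest if $s_\ell=-$.

THEOREM 3.2 (constrained inclusion). *Let $x_1,\dots,x_m$ be $n\times n$ Hermitian matrices with sum $x$. For every schedule,*
$$(\lambda_{\tau(1)}(x),\dots,\lambda_{\tau(n)}(x))\in\sum_{i=1}^mP(\lambda(x_i),I^i).$$

*Proof.* We use induction on $n$, the case $n=1$ being trivial. By Lemma 3.1, criterion (2.1), and additivity of the trace, it suffices to find, for each $K\subset[n]$, admissible permutations $\pi_i$ with
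$$\sum_{\ell\in K}\lambda_{\tau(\ell)}(x)\le\sum_i\sum_{\ell\in K}\lambda_{\pi_i(\ell)}(x_i).\tag{3.1}$$
Negating all the matrices and all the signs gives an equivalent assertion, so we may assume that the schedule starts with $(1,+)$.

The remaining pairs form a schedule of length $n-1$, whose positions we continue to label $2,\dots,n$. Its permutation is $\tau'=\tau-1$. A bijection $\pi_i':\{2,\dots,n\}\to[n-1]$ that is admissible for the shorter schedule has the following admissible extensions:

(a) for any $i$, put $\pi_i(1)=1$ and $\pi_i(\ell)=\pi_i'(\ell)+1$ for $\ell\ge2$;

(b) for $i\ne1$, put $\pi_i(1)=n$ and $\pi_i(\ell)=\pi_i'(\ell)$ for $\ell\ge2$.

To check this, suppose $I^i_\ell=\{a,\dots,b\}$ with $\ell\ge2$. The corresponding window of the shorter schedule is $\{a-1,\dots,b-1\}$ if $i=1$, and $\{a,\dots,b-1\}$ otherwise.

Recall that the compression $z'$ of a Hermitian matrix $z$ to a hyperplane satisfies Cauchy's interlacing inequalities $\lambda_{j+1}(z)\le\lambda_j(z')\le\lambda_j(z)$.

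Suppose first that $1\notin K$. Compress all the matrices to the orthogonal complement of a top eigenvector of $x_1$, so that $\lambda_j(x_1')=\lambda_{j+1}(x_1)$. Interlacing and the induction hypothesis give admissible $\pi_i'$ with
$$\sum_{\ell\in K}\lambda_{\tau(\ell)}(x)\le\sum_{\ell\in K}\lambda_{\tau'(\ell)}(x')\le\sum_i\sum_{\ell\in K}\lambda_{\pi_i'(\ell)}(x_i').$$
Extension (a) for $i=1$ and extension (b) for $i\neq1$ now give (3.1).

Suppose instead that $1\in K$. Compress to the orthogonal complement of a top eigenvector of $x$. The inclusion for the compressed matrices also supplies lower bounds for linear functionals. Hence there are admissible $\pi_i'$ with
$$\sum_{\ell\notin K}\lambda_{\tau(\ell)}(x)=\sum_{\ell\notin K}\lambda_{\tau'(\ell)}(x')\ge\sum_i\sum_{\ell\notin K}\lambda_{\pi_i'(\ell)}(x_i')\ge\sum_i\sum_{\ell\notin K}\lambda_{\pi_i'(\ell)+1}(x_i).$$
Use extension (a) for every $i$ and subtract from the trace identity to obtain (3.1). □

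For $m=2$ and a constant schedule this is Lidskii's theorem. The inequalities (3.1) are related to those of Thompson and Freede [20]. What matters here is that they describe polytopes whose vertices are still rearrangements.

For the rest of this section, we associate with matrices $x_1,\dots,x_m$ the vector $c\in\mathbf R^n$ given by
$$c_\ell=\sigma_\ell(x_1\oplus\dots\oplus x_m).$$
The index $r$ runs over $[N]$, where $N$ is an arbitrary positive integer.

THEOREM 3.3 (eigenvalues). *Let $x_1,\dots,x_m$ be $n\times n$ Hermitian matrices with sum $x$. There are a rearrangement $t$ of $\lambda(x)$ and rearrangements $y_{ir}$ of $\lambda(x_i)$ such that*
$$|y_{ir}|\le c\qquad\text{and}\qquad\Big|Nt-\sum_{i,r}y_{ir}\Big|\le2c.$$
*If the $x_i$ are positive semidefinite, we may take $t=\lambda(x)$ and replace $2c$ by $c$.*

*Proof.* We construct a schedule recursively. At step $\ell$, choose an eigenvalue of largest modulus among all the $\lambda_j(x_i)$ with $i\in[m]$ and $j\in I^i_\ell$. If it is nonnegative, we can take $j$ to be the least element of its window, and we use the pair $(i,+)$. Otherwise we can take $j$ to be the greatest element, and we use $(i,-)$.

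The eigenvalues are removed in order of nonincreasing modulus. Hence every point $v$ of every $P(\lambda(x_i),I^i)$ satisfies $|v|\le c$. In the semidefinite case $0\le v\le c$, all the signs are $+$, and $\tau$ is the identity.

Put $t_\ell=\lambda_{\tau(\ell)}(x)$. By Theorem 3.2, $Nt$ lies in the sum of $N$ copies of each of these polytopes. Now apply the second assertion of Lemma 2.2. □

Singular values reduce to the semidefinite case by a standard device.

LEMMA 3.4. *Let $x_1,\dots,x_m$ be real or complex matrices of the same shape, with smaller dimension $n$ and sum $x$. There are positive semidefinite $n\times n$ matrices $b_i$ with $\lambda(b_i)=\sigma(x_i)$ and $\sigma(x)\le\lambda(\sum_ib_i)$.*

*Proof.* Choose $u$ and $v$, each with $n$ orthonormal columns, such that $u^*xv=\operatorname{Diag}\sigma(x)$. The Hermitian parts $a_i$ of $u^*x_iv$ sum to $\operatorname{Diag}\sigma(x)$. They satisfy $\lambda(a_i)\le\sigma(u^*x_iv)\le\sigma(x_i)$ by the Fan–Hoffman inequality [1, Prop. III.5.1]. Raising the eigenvalues of $a_i$ to $\sigma(x_i)$ gives $b_i$. □

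We also need two-sided estimates for the following systems.

- *Type $B_n$.* The group $SO(n)\times SO(n+1)$ acts on the real $n\times(n+1)$ matrices, $\gamma=\sigma$, and $W$ consists of all signed permutations.
- *Type $D_n$.* The group $SO(n)\times SO(n)$ acts on the real $n\times n$ matrices, and $\gamma(x)$ is $\sigma(x)$ with its last entry multiplied by the sign of $\det x$. The group $W$ consists of the signed permutations with an even number of sign changes.

Both are normal decomposition systems with reduced group $W$, once vectors are identified with diagonal matrices [16].

THEOREM 3.5 (signed singular values). *In either system, with $n\ge2$, let $x=\sum_ix_i$. There are $y_{ir}\in W\gamma(x_i)$ with*
$$\Big|N\gamma(x)-\sum_{i,r}y_{ir}\Big|\le4(c_1,c_1,c_2,\dots,c_{n-1}).$$

*Proof.* Let $I^i$ be the windows constructed in the proof of Theorem 3.3 for the matrices $b_i$ of Lemma 3.4. Delay them by one step, setting $J^i_1=[n]$ and $J^i_\ell=I^i_{\ell-1}$ for $\ell\ge2$. Let $Q_i$ be the convex hull of those $v\in W\gamma(x_i)$ for which $|v|$ is a $J^i$-admissible rearrangement of $\sigma(x_i)$.

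We first show that $Q_i$ is a $W$-polytope. A chamber of type $B_n$ specifies a ranking of the moduli $|y_\ell|$ and a sign for each position. Let $\ell_0$ be the lowest ranked position. Apply the rule in Lemma 3.1 to this ranking and the windows $J^i$. Since these windows lose only their least elements, we may list the indices as $1,\dots,n$. The delay gives $d(j)\ge j+1$ for $j<n$, so each such index has at least two available positions. None of them is placed in $\ell_0$, which therefore receives the index $n$.

Give the resulting rearrangement the signs of the chamber, and call it $v$. If $v\in W\gamma(x_i)$, then it maximizes over $Q_i$ every $y$ in the chamber. Otherwise we are in type $D_n$ with $\sigma_n(x_i)>0$, and every $v'\in W\gamma(x_i)$ disagrees with the signs of the chamber in some position. Consequently
$$\langle y,v'\rangle\le\langle|y|,|v'|\rangle-2\sigma_n(x_i)|y_{\ell_0}|,\tag{3.2}$$
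and changing the sign of $v_{\ell_0}$ produces a maximizer.

In type $D_n$, the maximizer so obtained does not depend on the sign specified at $\ell_0$. It therefore serves for both of the $B_n$ chambers that make up a $D_n$ chamber. Thus $Q_i$ is a $W$-polytope in either case.

Next we verify (2.1) for $t=\gamma(x)$, the polytopes $Q_i$, and $y\in\{0,\pm1\}^n$. If $y$ has a zero entry, the last term in (3.2) vanishes. Lemma 3.4 and Theorem 3.2 then give
$$\langle y,\gamma(x)\rangle\le\langle|y|,\sigma(x)\rangle\le\sum_i\max_{v\in P(\sigma(x_i),J^i)}\langle|y|,v\rangle=\sum_i\max_{v\in Q_i}\langle y,v\rangle.$$
If $y\in\{\pm1\}^n$, then $\langle|y|,|v'|\rangle$ is constant on $W\gamma(x_i)$. Our maximizer is therefore optimal over the whole orbit, and the required inequality follows from (1.1).

Hence $\gamma(x)\in\sum_iQ_i$. Apply Lemma 2.2 to $N$ copies of each $Q_i$, with $\omega=2(c_1,c_1,c_2,\dots,c_{n-1})$. □

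## 4. General systems.

We return to an arbitrary normal decomposition system $(X,\mathcal G,\gamma)$ with subsystem $(Y,\mathcal G_Y,\gamma)$.

THEOREM 4.1 (short averages). *For any $x_1,\dots,x_m\in X$ and any positive integer $N$, there are points $y_{ir}\in\mathcal G_Y\gamma(x_i)$, for $i\in[m]$ and $r\in[N]$, such that every $\mathcal G$-invariant norm $p$ satisfies*
$$p\Big(N\gamma\Big(\sum_ix_i\Big)-\sum_{i,r}y_{ir}\Big)\le16\sum_ip(x_i).$$

The proof uses symmetric spaces of noncompact type. In the isotropy representation $\mathfrak p$ of such a space, every orbit meets a fixed maximal abelian subspace $\mathfrak a$ in an orbit of the Weyl group $W$. Choosing the representative in a closed chamber defines a normal decomposition system [16]. We quote two results.

- (Dadok [5, Prop. 6].) Suppose that a connected compact group acts orthogonally, without nonzero fixed vectors, and that some subspace (a *section*) meets every orbit, always orthogonally. Then a linear isometry carries its orbits onto those of such an isotropy representation. Sections correspond to maximal abelian subspaces; see also the proof of [13, Thm. 4.1].
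- (Kapovich, Leeb, and Millson [12, Thms. 1.1 and 1.2].) For $k\ge3$, the set of tuples $(\gamma(z_1),\dots,\gamma(z_k))$ with $z_j\in\mathfrak p$ and $\sum_jz_j=0$ depends only on the reflection group $W$ acting on $\mathfrak a$.

PROPOSITION 4.2. *Let $x_1,\dots,x_m$ lie in the isotropy representation of an irreducible symmetric space of noncompact type, and put*
$$\Delta_i=\operatorname{conv}W\gamma(x_i)-\operatorname{conv}W\gamma(x_i).$$
*For every $N$ there are $y_{ir}\in W\gamma(x_i)$ such that the error $\eta=N\gamma(\sum_ix_i)-\sum_{i,r}y_{ir}$ lies in $8\sum_i\Delta_i$.*

*Proof.* The case $m=1$ is trivial. Each $\Delta_i$ is convex, is $W$-invariant, and contains the origin. If $\dim\mathfrak a\le8$, use (1.1) and apply Lemma 2.1 to $N$ copies of each $\operatorname{conv}W\gamma(x_i)$. At most eight terms need rounding, and each contributes an error in one of the $\Delta_i$.

In higher rank, $W$ has type $A$, $B$, or $D$. The assertion involves only the vectors $\gamma(x_i)$ and $\gamma(\sum_ix_i)$. Applying the second quoted result to $x_1,\dots,x_m,-\sum_ix_i$, we may therefore work with traceless symmetric matrices or with one of the systems in Theorem 3.5. Write $S_k(a)$ for the sum of the $k$ largest entries of a vector $a$, and note that $S_k(c)\le\sum_iS_k(\sigma(x_i))$.

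In type $A$, adding a scalar matrix to $x_i$ changes neither the possible errors nor $\Delta_i$. So we may assume instead that $\lambda_{\lceil n/2\rceil}(x_i)=0$. The nonincreasing vector $\delta_i=\lambda(x_i)+\lambda(-x_i)$ lies in $\Delta_i$. For $k\le n/2$, the number $S_k(\delta_i)$ is the sum of the moduli of the $k$ largest and the $k$ smallest eigenvalues, so it is at least $S_k(\sigma(x_i))$. After a common permutation of the coordinates, Theorem 3.3 gives an error satisfying
$$\Big|\sum_{\ell\in K}\eta_\ell\Big|\le2\sum_iS_{|K|}(\delta_i)\qquad(|K|\le n/2).$$
The entries of $\eta$ sum to zero and $S_k(\delta_i)=S_{n-k}(\delta_i)$, so this holds for all $K$. Thus $\eta$ is majorized by $2\sum_i\delta_i$. It is therefore a convex combination of permutations of that vector, and lies in $2\sum_i\Delta_i$.

In types $B$ and $D$, let $\beta_i$ be $\sigma(x_i)$ with its last two entries replaced by zero. Averaging $\gamma(x_i)$ with its image under a change of the last two signs shows that $\beta_i\in\operatorname{conv}W\gamma(x_i)$. Since $\beta_i$ has a zero entry, $W\beta_i$ contains all its signed permutations, and so $2\operatorname{conv}W\beta_i\subset\Delta_i$. As $n\ge4$, the error in Theorem 3.5 satisfies
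$$S_k(|\eta|)\le4\big(c_1+S_{k-1}(c)\big)\le8S_{\min\{k,n-2\}}(c)\le8\sum_iS_k(\beta_i)\qquad(k\in[n]).$$
By this weak majorization, $\eta$ is a convex combination of signed permutations of $8\sum_i\beta_i$. Hence $\eta\in4\sum_i\Delta_i$. □

*Proof of Theorem 4.1.* Applying one element of $\mathcal G$ to all the $x_i$, we may assume that their sum $x$ equals $\gamma(x)$. Let $Y_0\subset Y$ be the span of the range of $\gamma$. This subspace is a section for $\mathcal G$, and it is the normal space to the orbit of a generic point $v\in Y_0$; see [9, Prop. 2] and [13, Thm. 2.2 and Lem. 3.1].

It is also a section for the identity component $\mathcal G^0$. Indeed, a maximizer $z$ of $\langle v,\cdot\rangle$ on a $\mathcal G^0$-orbit satisfies $\langle\xi v,z\rangle=-\langle v,\xi z\rangle=0$ for all $\xi$ in the Lie algebra, and so lies in $Y_0$.

By Dadok's theorem, $X$ is the sum of the fixed subspace of $\mathcal G^0$ and isotropy representations of irreducible symmetric spaces. The $\mathcal G^0$-orbits are products of orbits in these summands, and they meet $Y_0$ in orbits of the product $W$ of the Weyl groups. Put $O_i=\mathcal G^0x_i\cap Y_0$.

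Apply Proposition 4.2 in each irreducible summand; no error arises in the fixed subspace. After applying an element of $W$, we obtain $y_{ir}\in O_i$ with
$$Nx-\sum_{i,r}y_{ir}\in8\sum_i(\operatorname{conv}O_i-\operatorname{conv}O_i).$$
Finally, $O_i\subset\mathcal Gx_i\cap Y=\mathcal G_Y\gamma(x_i)$, and $p\le p(x_i)$ on $\operatorname{conv}O_i$. □

## 5. Approximately convex functions and sets.

A real function $h$ on a convex set is *$\varepsilon$-convex* if
$$h(\alpha u+(1-\alpha)v)\le\alpha h(u)+(1-\alpha)h(v)+\varepsilon$$
for all $u,v$ in the set and all $\alpha\in[0,1]$. Fix a $\mathcal G$-invariant norm $p$ on $X$, with closed unit ball $B$.

THEOREM 5.1 (stable transfer). *Let $h:Y\cap2B\to\mathbf R$ be $\mathcal G_Y$-invariant and $\varepsilon$-convex, with $\sup h-\inf h\le M<\infty$. Then, for every integer $k\ge4$, the function $h\circ\gamma$ is $\big((k+2)\varepsilon+2^{4-k}M\big)$-convex on $B$. In particular, if $0<\varepsilon\le M$, it is $\varepsilon'$-convex on $B$ with*
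$$\varepsilon'=\varepsilon\Big(8+\log_2\frac M\varepsilon\Big).$$

*Proof.* Let $x,w\in B$ and $\alpha\in[0,1]$, and put $N=2^k$ and $t=\gamma(\alpha x+(1-\alpha)w)$. The map $\gamma$ is positively homogeneous [15, Thm. 2.4]. Theorem 4.1, applied to $\alpha x$ and $(1-\alpha)w$, therefore gives
$$t=z+\frac\eta N,\qquad z=\frac\alpha N\sum_ru_r+\frac{1-\alpha}N\sum_rv_r,\qquad p(\eta)\le16,$$
where $u_r\in\mathcal G_Y\gamma(x)$ and $v_r\in\mathcal G_Y\gamma(w)$. We can form $z$ by $k$ rounds of taking midpoints, followed by one more convex combination. Thus
$$h(z)\le\alpha h(\gamma(x))+(1-\alpha)h(\gamma(w))+(k+1)\varepsilon.$$
With $\theta=16/N\le1$, we have $t=(1-\theta)z+\theta(z+\eta/16)$, and $z+\eta/16$ lies in $Y\cap2B$. Hence $h(t)\le h(z)+\theta M+\varepsilon$, proving the first assertion. For the second, take $k=4+\lceil\log_2(M/\varepsilon)\rceil$. □

Neither continuity nor monotonicity of $h$ is assumed. The converse transfer holds without loss, since $h$ is a restriction of $h\circ\gamma$. We do not know whether the logarithm can be removed.

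Call a set *$\varepsilon$-convex* if every convex combination of two of its points has $p$-distance at most $\varepsilon$ from the set. The following is a stable form of the convexity assertion in [15, Cor. 5.2].

COROLLARY 5.2 (sets). *Let $C\subset Y\cap B$ be nonempty, $\mathcal G_Y$-invariant, and $\varepsilon$-convex, where $0<\varepsilon\le1$. Then $\gamma^{-1}(C)$ is $\varepsilon(10+\log_2(1/\varepsilon))$-convex.*

*Proof.* The $p$-distance $h$ from $C$ is invariant and $\varepsilon$-convex on $Y$, and takes values in $[0,3]$ on $Y\cap2B$. Since $\gamma^{-1}(C)=\mathcal GC$, the distance from any $x$ to this set is at most $h(\gamma(x))$. Apply Theorem 5.1 with $M=3$. □

## 6. Examples.

All three examples concern real symmetric matrices.

EXAMPLE 6.1 (the rate). Let $x_1$ and $x_2$ be the projections onto two lines in $\mathbf R^2$ meeting at an angle $\phi$, where $\cos\phi=1/(2N)$. Then
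$$N\lambda(x_1+x_2)=(N+\tfrac12,\,N-\tfrac12),$$
whereas any sum of rearrangements of the $\lambda(x_i)$ has integer entries. Taking $p$ to be the operator norm, we see that for no value of $N$ can the constant $16$ in Theorem 4.1 be replaced by a number below $1/4$. Thus the order $1/N$ in (1.2) is optimal.

EXAMPLE 6.2 (the regular simplex). Let $x_1,\dots,x_{n+1}$ be the projections onto the lines through the vertices of a regular simplex centred at the origin of $\mathbf R^n$. Their sum is $1+1/n$ times the identity, and $c=(1,\dots,1)$. The vector $\sum_{i,r}y_{ir}$ has integer entries with sum $N(n+1)$, so one entry is at least $N+1$. The error there is at least $1-N/n$. Letting $n$ grow shows that the semidefinite bound $c$ in Theorem 3.3 cannot be replaced by a smaller multiple of $c$, for any $N$.

EXAMPLE 6.3 (entropy). Entropy is the standard obstruction to approximation by convex functions; compare [7]. Let $H(q)=-\sum_kq_k\log_2q_k$, and define a symmetric function on $\mathbf R^n$ by
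$$h(u)=\min\Big\{\varepsilon H(q)+\|u-q\|_1\ \Big|\ q\ge0,\ \sum_kq_k=1\Big\}.$$
Since $H$ is $1$-convex, $h$ is $\varepsilon$-convex. It is also $1$-Lipschitz in the $\ell_1$ norm. For $0<\varepsilon\le1$, Theorem 5.1 with $M=4$ shows that $h\circ\lambda$ is $\varepsilon(10+\log_2(1/\varepsilon))$-convex on the unit ball of the trace norm, in every dimension.

On the other hand, $h(e^k)=0$ for all $k$. Let $\bar u$ be the average of the $e^k$, with $n\ge4$. If a probability vector $q$ satisfies $\|\bar u-q\|_1\le1$, then $\sum_k\min\{q_k,1/n\}\ge1/2$. All but at most one of its entries are at most $1/2$, and these satisfy
$$-q_k\log_2q_k\ge\min\{q_k,1/n\}\log_2n.$$
Hence $H(q)\ge\frac14\log_2n$, and so $h(\bar u)\ge1$ once $n\ge2^{4/\varepsilon}$. Every convex function then differs from $h$ by at least $1/2$ somewhere on the simplex. Theorem 5.1 therefore cannot be obtained by applying the exact transfer theorem to a nearby convex function.

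## 7. Consequences for matrix and operator functions.

We close with two applications of the entrywise bound in Theorem 3.3.

**Subadditive functions.** The triangle inequality in von Neumann's theorem [15, Thm. 8.5] has a sharp counterpart that requires neither convexity nor homogeneity.

THEOREM 7.1 (subadditive transfer). *Let $h:\mathbf R^n_+\to[0,+\infty]$ be symmetric, nondecreasing, and subadditive. For real or complex matrices $x_1,\dots,x_m$ of the same shape, with smaller dimension $n$, and any positive integer $N$,*
$$h\big(N\sigma(x_1+\dots+x_m)\big)\le(N+1)\sum_ih(\sigma(x_i)).$$
*For each $N$, the constant $N+1$ is the smallest one valid for all $h$, $m$, and $n$.*

*Proof.* Lemma 3.4 and Theorem 3.3 give rearrangements $y_{ir}$ of $\sigma(x_i)$ with
$$N\sigma\Big(\sum_ix_i\Big)\le\sum_{i,r}y_{ir}+c.$$
Each entry of $c$ comes from one of the vectors $\sigma(x_i)$. Place the entries coming from $\sigma(x_i)$ in the positions they occupy in $c$, and complete this placement to a rearrangement $y_{i0}$. Then $c\le\sum_iy_{i0}$, and the inequality follows.

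For sharpness, take $h(u)=\sum_k\lceil u_k\rceil$ in Example 6.2, with $n\ge N$. The left side is $n(N+1)$ and the sum on the right is $n+1$. □

If $h$ is positively homogeneous, dividing by $N$ and letting $N$ grow recovers von Neumann's inequality. For $N=1$, the factor $2$ may be compared with the factor $1$ in Rotfel'd's theorem, which covers the special functions $h(u)=\sum_k\varphi(u_k)$ with $\varphi$ nonnegative and concave [1, Ch. IV].

**Compact operators.** Call two real null sequences *equivalent* if they have the same nonzero entries, counted with multiplicity. Let $E$ be a linear space of real null sequences that is closed under equivalence and contains $u$ whenever $|u|\le|v|$ for some $v\in E$. Let $S_E$ consist of the compact self-adjoint operators $x$ on $\ell_2$ whose eigenvalue list $\lambda(x)$, defined up to equivalence, lies in $E$. By the Calkin correspondence, these sets are the self-adjoint parts of the ideals of compact operators.

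THEOREM 7.2 (convex spectral functions on ideals). *Let $h:E\to\mathbf R$ be convex and constant on equivalence classes. Suppose that $h$ is bounded above on each order interval $\{u\mid|u|\le c\}$ with $0\le c\in E$. Then $h\circ\lambda$ is convex on $S_E$.*

*Proof.* Let $x,w\in S_E$ and $0<\alpha<1$. Put $x_1=\alpha x$ and $x_2=(1-\alpha)w$. The sequence $c=\sigma(x_1\oplus x_2)$ lies in $E$, being equivalent to a sum of two disjointly supported elements of $E$.

Fix $N$. Apply Theorem 3.3 to the compressions of $x_1$ and $x_2$ to the first $n$ coordinates, and extend the resulting vectors by zeros. Compression does not increase singular values, so
$$|y_{ir}^{(n)}|\le c,\qquad\Big|Nt^{(n)}-\sum_{i,r}y_{ir}^{(n)}\Big|\le2c,\qquad|t^{(n)}|\le4c.$$
Since $c$ is a null sequence, these vectors converge uniformly along a subsequence, say to $y_{ir}$ and $t$ in $E$.

The compressions converge in operator norm. Moreover, the $k$th largest entry of the positive or negative part of a null sequence is continuous in the uniform norm. By Weyl's perturbation inequality, $y_{ir}$ is therefore an eigenvalue list of $x_i$, and $t$ is an eigenvalue list of $x_1+x_2$.

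Set $z=N^{-1}\sum_{i,r}y_{ir}$ and $\eta=N(t-z)$. Convexity and invariance give
$$h(z)\le\alpha h(\lambda(x))+(1-\alpha)h(\lambda(w)).$$
Since $t=(Nz+(t+\eta))/(N+1)$ and $|t+\eta|\le6c$, we conclude that
$$h(\lambda(x_1+x_2))\le\frac N{N+1}\big(\alpha h(\lambda(x))+(1-\alpha)h(\lambda(w))\big)+\frac1{N+1}\sup_{|u|\le6c}h(u).$$
Now let $N\to\infty$. □

The finite-dimensional convexity theorem is due to Davis [6], and lower semicontinuous spectral functions of compact operators are studied in [2]. Theorem 7.2 requires no topology on $E$ and no monotonicity under majorization. Its boundedness hypothesis holds automatically for increasing functions and for symmetric norms.

In particular, let $\|\cdot\|_E$ be a symmetric norm and take $h(u)=\|u_+\|_E$. Applying the theorem to operators of the form $\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$ gives the triangle inequality for $\|\sigma(\cdot)\|_E$, due to Kalton and Sukochev [11]. Their paper also treats completeness and semifinite von Neumann algebras, which we have not considered.
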